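# Exact Worst-Case Errors of the Nyström and Column-Sampling Methods for Approximate Principal Components Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nyström and column-sampling methods approximate the leading principal subspace from a few columns of the covariance matrix. Homrighausen and McDonald (2016) bounded the errors of both methods, conditionally on the columns drawn. We first sharpen their bounds under the same hypotheses. We then prove closed-form bounds that hold for every sketching matrix and every unitarily invariant norm, and we construct data for which all canonical angles attain them at once. Finally, we find the exact worst-case error of each method for all values of the eigenvalues $\lambda>\mu>0$ adjacent to the gap and of the spectral norm of the omitted covariance block. The worst-case error of column sampling is never the larger one. The Nyström method loses exactly a factor $1+\mu/\lambda$, both in its leading error term and in its breakdown point.

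## 1 Introduction

Principal components analysis (PCA) is often most needed when the covariance matrix is too large to decompose. A common remedy is to work with a subset of its columns. The analyst then needs to know how far the computed subspace can be from the one that PCA would have returned.

Let $X\in\mathbb R^{n\times p}$ be a centered data matrix and let $S=n^{-1}X^\top X$. Every nonnegative definite matrix arises in this way for some $n$. We write $\lambda_i(\cdot)$ and $\sigma_i(\cdot)$ for eigenvalues and singular values in nonincreasing order, padded with zeros when necessary. Fix $1\le d<p$. A *leading eigenspace* is a span of eigenvectors for the $d$ largest eigenvalues. The target is the leading eigenspace $\mathcal V$ of $S$, and we set
$$\lambda=\lambda_d(S),\qquad \mu=\lambda_{d+1}(S).$$

**The loss.** Suppose a $d$-dimensional subspace $\mathcal H$ makes canonical angles $\theta_1\ge\dots\ge\theta_d$ with $\mathcal V$. Its loss is the distance between the orthogonal projections,
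$$\Delta(\mathcal V,\mathcal H)=\|\Pi_{\mathcal V}-\Pi_{\mathcal H}\|_F=\Big(2\sum_{i=1}^d\sin^2\theta_i\Big)^{1/2}\le\sqrt{2d}.$$

### 1.1 Approximation Methods

Given a sketching matrix $\Phi\in\mathbb R^{p\times l}$, put $L=S\Phi$ and $S_{11}=\Phi^\top S\Phi$. We assume that $L$ has rank at least $d$. We call $\Phi$ a *selection* if it consists of $l$ distinct columns of the identity. In that case, after a permutation,
$$S=\begin{bmatrix}S_{11}&S_{21}^\top\\ S_{21}&S_{22}\end{bmatrix},\qquad L=\begin{bmatrix}S_{11}\\S_{21}\end{bmatrix}.$$

**The Nyström method.** The subspace $\mathcal V_{nys}$ is the image under $L$ of a leading eigenspace of $S_{11}$ (Williams and Seeger, 2001).

**The column-sampling method.** The subspace $\mathcal V_{cs}$ is spanned by $d$ leading left singular vectors of $L$.

Ties may be broken arbitrarily. We index the Nyström method by $q=1$ and column sampling by $q=2$, and write $\theta^{(q)}$ and $\Delta_q$ for their angle vectors and losses.

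### 1.2 Related Work

Define the gaps
$$\epsilon=\lambda-\lambda_{d+1}(S_{11}),\qquad \delta=\lambda-\sigma_{d+1}(L).$$
For a selection, Theorems 5.1 and 5.2 of Homrighausen and McDonald (2016) state that
$$\Delta_1\le\frac{\sqrt2}{\epsilon}\big(2\|S_{21}\|_F^2+\|S_{22}\|_F^2\big)^{1/2}+\omega,\qquad
\Delta_2\le\frac1\delta\big(\|S_{21}\|_F^2+\|S_{22}\|_F^2\big)^{1/2}.\tag{1}$$
Here $\omega\ge0$ measures the nonorthogonality of the Nyström vectors. As printed in the arXiv version, the second bound lacks a factor $\sqrt2$; see Example 3.1. The first bound is at least $\sqrt{2d}\,(1-\|S_{11}\|_F^2/\|S\|_F^2)^{1/2}$, so it typically says little when $l\ll p$.

Several other papers treat these two estimators. Mitz and Shkolnisky (2020) analyze the Nyström extension through perturbation expansions. Bhattacharjee, Musco and Rutkowski (2026) bound its eigenvector residuals under random sampling. Qing (2026) bounds the column-sampling error for a rank-$d$ matrix plus noise. If the trailing part of $S$ is taken as the noise, that bound exceeds $\mu/\lambda$ even when every column is kept.

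A different estimator uses the leading eigenspace of $LS_{11}^\dagger L^\top$; see Gittens (2011). Nakatsukasa and Tang (2026) compare the eigenvalue errors of that estimator and of column sampling, and report numerical comparisons for eigenvectors. To our knowledge, the exact worst-case errors of $\mathcal V_{nys}$ and $\mathcal V_{cs}$ have not been determined.

Our tools come from perturbation theory. The reflection argument for $\sin2\Theta$ bounds is due to Davis and Kahan (1970), and Li (2000) and Truhar and Li (2003) adapted it to relative perturbations. Seelmann (2020) treats the positive and negative parts of a perturbation separately. Massey, Stojanoff and Zárate (2020) develop the related majorization theory of the spectral spread. Lemma A.1 below is a relative $\sin 2\Theta$ bound in this line of work. Its first step is a form of the canonical correlation inequalities studied by Drury (2002).

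### 1.3 Our Contribution

Theorem 4.1 removes $S_{21}$, $\omega$, and all but $d$ eigenvalues of $S_{22}$ from (1). Theorems 4.2–4.4 give attained bounds in terms of the true gap $\lambda-\mu$, for arbitrary sketches. Theorem 4.5 determines the worst-case loss of both methods for every value of $\|S_{22}\|_2$. Corollary 4.6 can therefore compare the worst-case errors themselves, where earlier work compared upper bounds.

The Nyström bounds in Theorems 4.1 and 4.2 follow from classical inequalities once the problem is written as in Section 2. The column-sampling bounds and the middle case of Theorem 4.5 need further ideas. The main one is that, on the spectrum of $S$, a concave function lies below its chord across the gap. This turns the sampling error into a relative perturbation of a shifted matrix, with no loss in the extremal cases.

## 2 Approximate PCA

Define
$$E=S^{1/2}(I-\Phi\Phi^\top)S^{1/2},\qquad B_q=S^{q/2}\Phi\Phi^\top S^{q/2}=S^q-S^{(q-1)/2}ES^{(q-1)/2}.$$
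The matrix $S^{1/2}\Phi$ maps a leading eigenspace of $S_{11}$ onto a leading eigenspace of $B_1$, and $B_2=LL^\top$. Hence there are leading eigenspaces $\mathcal W_q$ of $B_q$, contained in $\operatorname{ran}S$, such that
$$\mathcal V_{nys}=S^{1/2}\mathcal W_1,\qquad \mathcal V_{cs}=\mathcal W_2 .$$
Let $\phi^{(q)}$ be the vector of angles between $\mathcal V$ and $\mathcal W_q$. Then
$$\tan\theta^{(1)}_i\le\sqrt{\mu/\lambda}\,\tan\phi_i^{(1)},\qquad \theta^{(2)}_i=\phi^{(2)}_i.\tag{2}$$
The inequality is the usual estimate for a step of subspace iteration. Indeed, $\tan\phi_i^{(1)}$ is the maximum, over $i$-dimensional subspaces of $\mathcal W_1$, of the minimum of $\|z-\Pi_{\mathcal V}z\|/\|\Pi_{\mathcal V}z\|$. Applying $S^{1/2}$ multiplies this ratio by at most $\sqrt{\mu/\lambda}$.

We measure the quality of the sketch by
$$h_i=\max\{\lambda_i(E),0\},\qquad k_i=\max\{\lambda_i(-E),0\},\qquad i=1,\dots,d.$$
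For a selection, $E$ and $S_{22}$ have the same nonzero eigenvalues, so $h_i=\lambda_i(S_{22})$ and $k_i=0$.

Rescaling $\Phi$ changes $E$ but changes neither estimator, so our bounds may be applied with any scaling. For a uniformly random selection, the factor $\sqrt{p/l}$ gives $E$ mean zero. This lets the bounds be informative when $l\ll p$.

## 3 Examples

**Example 3.1.** Let $S=\operatorname{diag}(1,0,2)$ and $d=1$, and select the first two columns. Both methods return the first axis, so $\Delta_1=\Delta_2=\sqrt2$. Here $\epsilon=\delta=\|S_{22}\|_F=2$ and $S_{21}=0$. The second bound in (1) evaluates to $1$.

**Example 3.2.** Let $p=2m$ with $m\ge2$, let $d=2$, and let
$$S=\operatorname{diag}\big(I_m+m^{-1/2}\mathbf 1\mathbf 1^\top,\ m^{-1/2}\mathbf 1\mathbf 1^\top\big).$$
Then $\lambda=\sqrt m$, $\mu=1$, and $\mathcal V$ is spanned by $(\mathbf 1,0)$ and $(0,\mathbf 1)$. Select a set $A$ of $l_1\ge2$ columns from the first block, and $l_2\ge2$ columns from the second.

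The two largest eigenvalues of $L^\top L$ are $1+l_1(1+2m^{-1/2})$ and $l_2$. Thus $\mathcal V_{cs}$ is spanned by $(l_1m^{-1/2}\mathbf 1+\mathbf 1_A,0)$ and $(0,\mathbf 1)$, which gives $\tan\theta_1^{(2)}\le l_1^{-1/2}$.

The first block of $S_{11}$ has all its eigenvalues at least $1$, while the second block has norm $l_2/\sqrt m$. If $l_2<\sqrt m$, then $\mathcal V_{nys}$ is supported on the first block and $\theta_1^{(1)}=\pi/2$. With a balanced sample, the Nyström method therefore needs order $\sqrt p$ columns, while column sampling needs a number independent of $p$.

## 4 Theoretical results

For $x,y\in\mathbb R^d$, write $x\prec_w y$ if, for each $m\le d$, the $m$ largest entries of $x$ sum to at most the $m$ largest entries of $y$. Functions act on vectors entrywise. A relation $\sin\theta\prec_w y$ bounds the sines in every unitarily invariant norm. In particular, it gives $\Delta\le\sqrt2\|y\|_2$. All proofs are in the Appendix.

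**Results.** We begin with the hypotheses of (1).

**Theorem 4.1 (Bounds with the sampled gaps).** *For every $\Phi$,*
$$\sin\theta^{(1)}\prec_w\epsilon^{-1}\big(\sigma_i(E)\big)_{i\le d}\quad\text{if }\epsilon>0,\qquad
\sin\theta^{(2)}\prec_w\delta^{-1}\big(\sigma_i(E)\big)_{i\le d}\quad\text{if }\delta>0 .$$
*In particular, for a selection,*
$$\Delta_1\le\frac{\sqrt2}{\epsilon}\Big(\sum_{i\le d}\lambda_i(S_{22})^2\Big)^{1/2},\qquad
\Delta_2\le\frac{\sqrt2}{\delta}\Big(\sum_{i\le d}\lambda_i(S_{22})^2\Big)^{1/2}.$$

**Remark 4.1.** Both bounds are equalities in Example 3.1. They also improve the order of (1). If $S_{21}\ne0$ and the omitted covariates are multiplied by $t\to0$, with the gaps bounded below, then the bounds in (1) are of order $t$ and the new bounds are of order $t^2$.

From now on, assume $\lambda>\mu>0$. If $\mu=0$, both methods are exact. Put $D_q=\lambda^q-\mu^q$.

**Condition 1.** The sketch is *admissible for method $q$* if $\lambda^{q-1}h_1+\mu^{q-1}k_1<D_q$.

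**Theorem 4.2 (Nyström bound).** *If the sketch is admissible for method 1, then $\sin\theta^{(1)}\prec_w(\sin\vartheta_1(h_i,k_i))_{i\le d}$, where*
$$\vartheta_1(h,k)=\arctan\left\{\sqrt{\frac\mu\lambda}\,\tan\Big(\frac12\arcsin\frac{h+k}{\lambda-\mu}\Big)\right\}.$$

**Theorem 4.3 (Column-sampling bound).** *If the sketch is admissible for method 2, then $\sin\theta^{(2)}\prec_w(\sin\vartheta_2(h_i,k_i))_{i\le d}$, where*
$$\vartheta_2(h,k)=\frac12\arcsin\left\{\frac{h+k}{\lambda-\mu}\sqrt{\frac{\lambda\mu}{(\lambda+\mu-h)(\lambda+\mu+k)}}\right\}.$$

Neither bound involves $\lambda_1(S)$, $n$, $p$ or $l$. To describe when they are attained, define
$$Q_1(c)=(\lambda-c)(\mu-c)+\lambda\mu,\qquad Q_2(c)=Q_1(c)-\frac{\lambda\mu c}{\lambda+\mu}.$$
Both are positive on $[0,\mu]$. If $\lambda\le3\mu$, both have negative discriminant and are positive everywhere.

**Theorem 4.4 (Attainment).** *Fix $q$, $d$ and $\lambda>\mu>0$. Let $(h_i)$ and $(k_i)$ be nonincreasing, nonnegative sequences that satisfy Condition 1, with $Q_q(h_i)\ge0$ for all $i$. Then some $S$ and some rescaled selection have these parameters and satisfy*
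$$\theta_i^{(q)}=\vartheta_q(h_i,k_i),\qquad i=1,\dots,d.$$
*If all $k_i=0$, no rescaling is needed.*

For selections, we can cover all parameter values. Fix $d$, $\lambda$ and $\mu$. Let $\mathcal R_q(c)$ be the supremum of $\Delta_q$ over all $p$ and $l$, all $S$ with $\lambda_d(S)=\lambda$ and $\lambda_{d+1}(S)=\mu$, all selections with $\|S_{22}\|_2\le c$, and all ways of breaking ties. Put
$$c_1=\lambda-\mu,\qquad c_2=(\lambda-\mu)(1+\mu/\lambda).$$

**Theorem 4.5 (Exact worst-case loss).** *For $q=1,2$ and every $c\ge0$, we have $\mathcal R_q(c)=\sqrt{2d}\,\sin\vartheta_q^*(c)$, where*
$$\vartheta^*_q(c)=\begin{cases}
\vartheta_q(c,0), & c<c_q\text{ and }Q_q(c)\ge0,\\[2pt]
\arctan\Big(\dfrac\mu\lambda\sqrt{\dfrac{c-\mu}{\lambda-c}}\Big), & c<c_q\text{ and }Q_q(c)<0,\\[6pt]
\pi/2, & c\ge c_q .
\end{cases}$$
*In the first case, the supremum under the constraint $\|S_{22}\|_F\le c$ is $\sqrt2\sin\vartheta_q(c,0)$.*

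Thus $c_q$ is the breakdown point of method $q$.

**Corollary 4.6.** *For every $c\ge0$, we have $\mathcal R_2(c)\le\mathcal R_1(c)$. If $\lambda\le3\mu$, the inequality is strict for $0<c<c_2$. For all $\lambda>\mu>0$,*
$$\lim_{c\downarrow0}\frac{\mathcal R_1(c)}{\mathcal R_2(c)}=\frac{c_2}{c_1}=1+\frac\mu\lambda .$$

The price of the Nyström method is therefore close to a factor of two when the relative gap is small. For $\lambda=2$ and $\mu=1$, the worst-case angles $\vartheta_q^*(c)$ are as follows.

| $c$ | 0.1 | 0.5 | 0.9 | 1.2 |
|---|---|---|---|---|
| Nyström | 2.0° | 10.7° | 23.9° | 90° |
| Column sampling | 1.4° | 7.5° | 15.2° | 23.5° |

The lemma behind these results also covers uniform sampling, through the standard ridge leverage argument (Cohen, Musco and Musco, 2017). Let
$$\mathcal N_q=p\max_j\big[S^q(S^q+\lambda^qI)^{-1}\big]_{jj}.$$

**Corollary 4.7.** *Let $\zeta,\xi\in(0,1)$, and draw $l$ columns uniformly without replacement. If*
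$$l\ge\frac{48(1+\mathcal N_q)\lambda^2}{\zeta^2(\lambda-\mu)^2}\log\frac{2p}{\xi},$$
*then $\sin\theta_1^{(q)}\le\zeta$ with probability at least $1-\xi$. Moreover, $\mathcal N_1\le\sqrt{p\,\mathcal N_2}$.*

Example 3.2 has $\mathcal N_2\le4$, so the factor $\sqrt p$ for the Nyström method is needed.

The left singular subspace can be treated in the same way. By the polar decomposition, $n^{-1/2}X$ is $S^{1/2}$ followed by a map that is isometric on $\operatorname{ran}S$. The argument for (2) then shows that passing from $\mathcal V_{nys}$ or $\mathcal V_{cs}$ to $X\mathcal V_{nys}$ or $X\mathcal V_{cs}$, with target $X\mathcal V$, multiplies every tangent by at most $\sqrt{\mu/\lambda}$.

## 5 Discussion

Theorem 4.5 settles the conditional worst-case problem for both methods when the omitted block is measured in the spectral norm. When $\lambda\le3\mu$, Theorems 4.2–4.4 also settle it for every admissible choice of $(h_i,k_i)$ and every unitarily invariant norm of the sines.

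If $Q_q(h_i)<0$ for some $i$, the majorization bounds remain valid but need not be attained. We have not found the best bound for a general prescribed spectrum in that range. Also, Corollary 4.6 orders worst cases and does not claim an ordering on each data set. Finally, sharpness refers to the two estimators of Section 1.1. Other estimators built from the same columns may do better.

## Appendix: Proofs

We use the following standard facts (Bhatia, 1997). Write $\|A\|_{(m)}=\sum_{i\le m}\sigma_i(A)$ for the Ky Fan norms, which satisfy $\|ABC\|_{(m)}\le\|A\|_2\|B\|_{(m)}\|C\|_2$.

- **(F1)** Nondecreasing convex functions preserve $\prec_w$.
- **(F2)** (Ky Fan) If $A$ is symmetric and $Z$ has $m$ orthonormal columns, then $\operatorname{tr}Z^\top AZ\le\sum_{i\le m}\lambda_i(A)$.
- **(F3)** (Horn) $\prod_{i\le m}\sigma_i(AB)\le\prod_{i\le m}\sigma_i(A)\sigma_i(B)$.
- **(F4)** (Davis–Kahan) If $A,A'$ are symmetric and $g=\lambda_d(A)-\lambda_{d+1}(A')>0$, then the angles $\phi$ between their leading eigenspaces satisfy $\sin\phi\prec_w g^{-1}(\sigma_i(A-A'))_{i\le d}$.

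### A.1 Proof of Theorem 4.1

Since $\lambda_{d+1}(B_1)=\lambda_{d+1}(S_{11})$ and $S-B_1=E$, the Nyström bound follows from (F4) and (2).

For column sampling, let $R=(LL^\top)^{1/2}$ and $A=S-R$. By (F4), it suffices to show that $\|A\|_{(m)}\le\|E\|_{(m)}$ for all $m$. We have $\operatorname{ran}A\subseteq\operatorname{ran}S$ and
$$S^{1/2}ES^{1/2}=S^2-R^2=SA+AS-A^2 .$$
Let the columns of $Y$ be orthonormal eigenvectors of $A$ whose eigenvalues are nonzero and form the diagonal matrix $\Gamma$. Then $T=Y^\top SY$ is positive definite, $Z=S^{1/2}YT^{-1/2}$ has orthonormal columns, and
$$\operatorname{tr}Z^\top EZ=2\operatorname{tr}\Gamma-\operatorname{tr}(T^{-1}\Gamma^2).$$
If $\Gamma\succ0$, then $T=\Gamma+Y^\top RY\succeq\Gamma$, so the right side is at least $\operatorname{tr}\Gamma$. If $\Gamma\prec0$, the right side is at most $\operatorname{tr}\Gamma$.

By (F2), any $a$ positive eigenvalues of $A$ therefore sum to at most $\sum_{i\le a}\max\{\lambda_i(E),0\}$. Likewise, the absolute values of any $b$ negative eigenvalues sum to at most $\sum_{i\le b}\max\{\lambda_i(-E),0\}$. These two bounds add up to at most $\|E\|_{(a+b)}$, which proves the claim. ∎

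### A.2 A relative perturbation lemma

**Lemma A.1.** *Let $W,\widehat W$ be positive definite, with $a=\lambda_d(W)>b=\lambda_{d+1}(W)$, and put $N=W^{-1/2}\widehat WW^{-1/2}$. Suppose that*
$$\lambda_i(N)\le u_i,\qquad \lambda_{p+1-i}(N)\ge v_i\qquad(i\le d),$$
*where $u_1\ge\dots\ge u_d\ge1\ge v_d\ge\dots\ge v_1>0$. Let $\phi$ be the angles between the leading eigenspace of $W$ and a leading eigenspace of $\widehat W$. Then*
$$\sin2\phi\prec_w\frac{\sqrt{ab}}{a-b}\left(\frac{u_i-v_i}{\sqrt{u_iv_i}}\right)_{i\le d}.\tag{3}$$
*If also $u_1/v_1<a/b$, then the entries on the right are less than $1$, and $\phi_1<\pi/4$.*

*Proof.* Let $\widehat\Pi$ be the projection onto the chosen eigenspace of $\widehat W$. Put $J=2\widehat\Pi-I$ and $T=W^{-1/2}JW^{1/2}$.

*Step 1.* From $J\widehat WJ=\widehat W$ we get $TNT^\top=N$. Hence $T=N^{1/2}ON^{-1/2}$ for an orthogonal matrix $O$. By (F3),
$$\big(\log\sigma_i(T)\big)_{i\le d}\prec_w\big(\tfrac12\log(u_i/v_i)\big)_{i\le d}.\tag{4}$$

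*Step 2.* We have $T^2=I$ and $\dim\ker(T-I)=d$. In an orthonormal basis adapted to this kernel,
$$T=\begin{bmatrix}I_d&K\\0&-I_{p-d}\end{bmatrix}.$$
Let $s_i=\sigma_i(K)$. The singular value decomposition of $K$ splits $T$ orthogonally into scalars $\pm1$ and blocks $\left[\begin{smallmatrix}1&s_i\\0&-1\end{smallmatrix}\right]$. Such a block has singular values $t\ge1$ and $1/t$, where $t-1/t=s_i$. Therefore $\sigma_i(T)\ge1$ and $s_i=2\sinh\log\sigma_i(T)$ for $i\le d$. Since $\sinh$ is increasing and convex on $[0,\infty)$, (4) and (F1) give
$$(s_i)_{i\le d}\prec_w\big((u_i-v_i)/\sqrt{u_iv_i}\big)_{i\le d}.\tag{5}$$
The same block form shows that $\|T-T^\top\|_{(2m)}=2\sum_{i\le m}s_i$.

*Step 3.* Now use an eigenbasis of $W$, so that $W=\operatorname{diag}(W_1,W_2)$ with $W_1\succeq aI_d$ and $W_2\preceq bI$. Put $Y=W_2^{-1/2}J_{21}W_1^{1/2}$. The lower left block of $T-T^\top$ is
$$F=Y-W_2YW_1^{-1}.$$
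The off-diagonal block part of a matrix $A$ is $(A-J_0AJ_0)/2$, where $J_0=\operatorname{diag}(I_d,-I)$. Taking this part does not increase Ky Fan norms. For $T-T^\top$, this part has the singular values of $F$, each repeated twice. Hence $\|F\|_{(m)}\le\sum_{i\le m}s_i$.

We also have $\|F\|_{(m)}\ge(1-b/a)\|Y\|_{(m)}$ and $\|J_{21}\|_{(m)}\le\sqrt{b/a}\,\|Y\|_{(m)}$. It follows that
$$\|J_{21}\|_{(m)}\le\frac{\sqrt{ab}}{a-b}\sum_{i\le m}s_i .$$
Finally, $J_{21}^\top J_{21}=4(\widehat\Pi_{11}-\widehat\Pi_{11}^2)$ has eigenvalues $\sin^22\phi_i$. Together with (5), this proves (3).

*Step 4.* Suppose that $u_1/v_1<a/b$. The function $x^{1/2}-x^{-1/2}$ is increasing, so the entries on the right of (3) are less than $1$. For $t\in[0,1]$, the matrix $W(t)=(1-t)W+t\widehat W$ satisfies $v_1W\preceq W(t)\preceq u_1W$. Thus
$$\lambda_d(W(t))\ge v_1a>u_1b\ge\lambda_{d+1}(W(t)).$$
Its leading eigenspace is therefore unique and continuous in $t$. Applying (3) to $W(t)$, with the constant sequences $u_1$ and $v_1$, shows that no angle ever equals $\pi/4$. All angles vanish at $t=0$, so they remain below $\pi/4$. ∎

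### A.3 Proofs of Theorems 4.2 and 4.3

For any symmetric $C$, bounding $\pm E$ by its positive part gives
$$\lambda_i(CEC)\le\|C\|_2^2\,h_i,\qquad\lambda_i(-CEC)\le\|C\|_2^2\,k_i.\tag{6}$$
We also use the functions
$$\chi(x)=\sin(\tfrac12\arcsin x)=\frac{\sqrt{1+x}-\sqrt{1-x}}2,\qquad
\psi(x)=\frac{\sqrt{\mu/\lambda}\;x}{\sqrt{1-(1-\mu/\lambda)x^2}}.$$
Both are increasing and convex on $[0,1]$, since their power series have nonnegative coefficients.

*Theorem 4.2.* Apply Lemma A.1 to $W=S+\tau I$ and $\widehat W=B_1+\tau I$, with $\tau$ large. By (6) with $C=W^{-1/2}$, we may take $u_i=1+k_i/\tau$ and $v_i=1-h_i/\tau$. Condition 1 implies that $u_1/v_1<(\lambda+\tau)/(\mu+\tau)$ for large $\tau$, so $\phi_1^{(1)}<\pi/4$. Letting $\tau\to\infty$ in (3) gives
$$\sin2\phi^{(1)}\prec_w\big((h_i+k_i)/(\lambda-\mu)\big)_{i\le d}.$$
By (2), $\sin\theta_i^{(1)}\le\psi(\chi(\sin2\phi_i^{(1)}))$. The theorem follows from (F1). ∎

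*Theorem 4.3.* Take $W=S^2+\lambda\mu I$ and $\widehat W=B_2+\lambda\mu I$, so that $a=\lambda(\lambda+\mu)$ and $b=\mu(\lambda+\mu)$. No eigenvalue of $S$ lies in $(\mu,\lambda)$. Hence $(S-\lambda I)(S-\mu I)\succeq0$, that is,
$$(\lambda+\mu)S\preceq W.$$
Thus $N=I-CEC$, where $C=S^{1/2}W^{-1/2}$ is symmetric and $\|C\|_2^2\le1/(\lambda+\mu)$. By (6), we may take
$$u_i=1+\frac{k_i}{\lambda+\mu},\qquad v_i=1-\frac{h_i}{\lambda+\mu}.$$
Condition 1 says exactly that $u_1b<v_1a$. Lemma A.1 now gives $\theta_1^{(2)}<\pi/4$ and
$$\sin2\theta^{(2)}\prec_w\big(\sin2\vartheta_2(h_i,k_i)\big)_{i\le d}.$$
Apply (F1) with $\chi$. ∎

### A.4 Proof of Theorem 4.4

*Realizing a pair.* Let $S_0\succ0$ and $E_0\preceq S_0$ be symmetric $r\times r$ matrices. Choose $w\ge1$ such that $G=(S_0-E_0)/w\preceq S_0$, taking $w=1$ if $E_0\succeq0$. Put
$$X_0=\big[G^{1/2},\,(S_0-G)^{1/2}\big],\qquad S=X_0^\top X_0,\qquad \Phi=\sqrt w\,[I_r,0]^\top .$$
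The matrix $Z=X_0^\top S_0^{-1/2}$ has orthonormal columns, and
$$S=ZS_0Z^\top,\qquad S^{1/2}=ZX_0,\qquad E=ZE_0Z^\top.$$
So, up to an isometry, every such pair $(S_0,E_0)$ arises from a rescaled selection. It arises from a selection when $E_0\succeq0$.

*One angle.* Write $D=D_q$. Given $(h,k)=(h_i,k_i)$, put
$$\alpha=D-\lambda^{q-1}h-\mu^{q-1}k>0,\qquad\beta=D+\lambda^{q-1}k+\mu^{q-1}h .$$
Let $e=(\sqrt\beta,\sqrt\alpha)^\top/\sqrt{\alpha+\beta}$, let $e_\perp$ be a unit vector orthogonal to it, and set
$$S_0=\operatorname{diag}(\lambda,\mu),\qquad E_0=h\,ee^\top-k\,e_\perp e_\perp^\top .$$
We have $h\,ee^\top\preceq S_0$ if and only if $h\,e^\top S_0^{-1}e\le1$, which is equivalent to
$$\mu(\lambda-h)\beta-\lambda(h-\mu)\alpha\ge0.\tag{7}$$
Condition 1 gives $h<\lambda$, so (7) is clear when $h\le\mu$. When $h>\mu$, the left side of (7) increases with $k$. At $k=0$ it equals $DQ_q(h)\ge0$. In both cases, $E_0\preceq S_0$.

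The first diagonal entry of $B_q$ exceeds the second by $\alpha e_1^2+\beta e_2^2$. The off-diagonal entry has absolute value $(\lambda\mu)^{(q-1)/2}(h+k)e_1e_2$. Hence the leading eigenvector makes an angle $\phi<\pi/4$ with the first axis, where
$$\tan2\phi=(\lambda\mu)^{(q-1)/2}(h+k)/\sqrt{\alpha\beta}.$$
Expanding the product gives
$$\alpha\beta+(\lambda\mu)^{q-1}(h+k)^2=\begin{cases}(\lambda-\mu)^2,&q=1,\\(\lambda-\mu)^2(\lambda+\mu-h)(\lambda+\mu+k),&q=2.\end{cases}$$
Since (2) is an equality in two dimensions, the error angle of method $q$ is $\vartheta_q(h,k)$.

*All angles.* Take the direct sum of these $d$ pairs. The diagonal entries show that each block of $B_q$ has one eigenvalue at least $\lambda^q-\lambda^{q-1}h_1$ and one at most $\mu^q+\mu^{q-1}k_1$. By Condition 1, the leading eigenspace therefore takes one vector from each block. The angles are in the stated order because $\vartheta_q$ is nondecreasing in both arguments. ∎

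### A.5 Proof of Theorem 4.5

If $c<c_q$, every selection with $\|S_{22}\|_2\le c$ is admissible. Section A.3 then shows that $\phi_1^{(q)}<\pi/4$.

*First case.* The value of $\mathcal R_q(c)$ follows from Theorems 4.2–4.4, with $h_i=c$ and $k_i=0$ for the lower bound.

For the Frobenius constraint, note that $h\mapsto\sin\vartheta_q(h,0)$ vanishes at $0$ and is a composition of increasing convex functions. For $c>0$ this gives $\sin\vartheta_q(h_i,0)\le(h_i/c)\sin\vartheta_q(c,0)$, which proves the upper bound. Theorem 4.4 with $(h_i)=(c,0,\dots,0)$ attains it.

*Second case, upper bound.* Here $\mu<c<\lambda$. Put
$$D=D_q,\qquad x=\lambda^q(\lambda-c),\qquad y=\mu^q(c-\mu),\qquad\gamma=\frac{x+y}{2D(\lambda-c)(c-\mu)}.$$
Expansion gives
$$c(x+y)-2D(\lambda-c)(c-\mu)=DQ_q(c)<0.$$
Thus $0<\gamma<1/c$, and $\ell(t)=1+\gamma(t-c)$ is positive on $[0,\infty)$.

The matrix $P=I-\Phi\Phi^\top$ is a projection with $PSP\preceq cP$. Hence $P\ell(S)P\preceq I$, which is equivalent to $P\preceq\ell(S)^{-1}$. It follows that
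$$0\preceq S^q-B_q=S^{q/2}PS^{q/2}\preceq f(S^q),\qquad f(z)=z/\ell(z^{1/q}).$$
The function $f$ vanishes at $0$. It is increasing and strictly concave, because
$$f'(z)=\frac{1-1/q}{\ell(z^{1/q})}+\frac{1-\gamma c}{q\,\ell(z^{1/q})^2}$$
is positive and strictly decreasing.

The line through the graph of $f$ at $\mu^q$ and $\lambda^q$ therefore has the form $\eta(z+\tau)$ with $\eta,\tau>0$. Since $f(\lambda^q)<\lambda^q$ and $f(\mu^q)>\mu^q$, we also have $\eta<1$. Outside $(\mu^q,\lambda^q)$, the function $f$ lies below this line. With $W=S^q+\tau I$, we obtain
$$(1-\eta)W\preceq B_q+\tau I\preceq W.$$
Lemma A.1, with $u_i=1$ and $v_i=1-\eta$, now yields
$$\begin{aligned}
\sin^22\phi_1^{(q)}&\le\frac{f(\lambda^q)f(\mu^q)}{D\{D-f(\lambda^q)+f(\mu^q)\}}\\
&=\frac{(\lambda\mu)^q}{D\{\gamma(x+y)-\gamma^2D(\lambda-c)(c-\mu)\}}=\frac{4xy}{(x+y)^2}.
\end{aligned}$$
Since $\phi_1^{(q)}<\pi/4$, this implies $\tan\phi_1^{(q)}\le\sqrt{y/x}$. For either value of $q$, (2) then gives
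$$\tan\theta_1^{(q)}\le\frac\mu\lambda\sqrt{\frac{c-\mu}{\lambda-c}}.\tag{8}$$

*Second case, lower bound.* Take
$$S_0=\operatorname{diag}(\lambda,\mu),\qquad z=\frac{(\sqrt{c-\mu},\sqrt{\lambda-c})^\top}{\sqrt{\lambda-\mu}},\qquad E_0=S_0^{1/2}zz^\top S_0^{1/2}.$$
Then $0\preceq E_0\preceq S_0$ and $\|E_0\|_2=z^\top S_0z=c$. Both $B_1$ and $B_2$ have rank one, and both methods return the line through $S_0z_\perp$, where $z_\perp$ is orthogonal to $z$. This line attains (8). Take the direct sum of $d$ copies and realize it as in Section A.4.

*Third case.* Use $d$ copies of $S_0=\operatorname{diag}(\lambda,\mu)$ and $E_0=\operatorname{diag}(c',0)$, where $c'=\min\{c,\lambda\}$. Each block of $B_q$ is $\operatorname{diag}(\lambda^{q-1}(\lambda-c'),\mu^q)$. The second axes span a leading eigenspace, which is unique if $c>c_q$. All its angles equal $\pi/2$. ∎

### A.6 Proof of Corollary 4.6

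As $c\downarrow0$,
$$\vartheta_1(c,0)\sim\frac{c\sqrt{\mu/\lambda}}{2(\lambda-\mu)},\qquad\vartheta_2(c,0)\sim\frac{c\sqrt{\lambda\mu}}{2(\lambda^2-\mu^2)},$$
which gives the limit. For $c\ge c_1$, the comparison is immediate from Theorem 4.5. For $0<c<c_1$ with $Q_2(c)<0$, both methods have the same error on the extremal example for column sampling.

It remains to treat $0<c<c_1$ with $Q_2(c)\ge0$. The extremal example for column sampling consists of $d$ identical two-dimensional blocks, so it suffices to compare the methods on one block. Scale it so that $S_0=\operatorname{diag}(1,\rho)$, where $\rho=\mu/\lambda$. Write
$$B_1=S_0^{1/2}MS_0^{1/2},\qquad M=\begin{bmatrix}m_1&m\\m&m_2\end{bmatrix}\succeq0.$$
After a sign change, $m>0$.

The two methods return the leading eigenvectors of $S_0M$ and $S_0MS_0$. Their slopes are the unique positive roots of
$$g_1(t)=mt^2+(m_1-\rho m_2)t-\rho m,\qquad g_2(t)=\rho mt^2+(m_1-\rho^2m_2)t-\rho m,$$
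respectively. At the positive root $t_1$ of $g_1$,
$$g_2(t_1)=(1-\rho)\,t_1\,(\rho m_2-mt_1).$$
The larger eigenvalue of $S_0M$ is $m_1+mt_1$, so the last factor is the smaller eigenvalue, which is nonnegative. Hence the positive root of $g_2$ is at most $t_1$.

If $Q_2(c)>0$, then (7) is strict, $M\succ0$, and the comparison is strict. This always holds when $\lambda\le3\mu$. ∎

### A.7 Proof of Corollary 4.7

We use the following consequence of Tropp (2011, Theorem 2.2). Consider a finite family of nonnegative definite $p\times p$ matrices with mean $I$ and norms at most $B$, and let $0<\eta<1$. The average of $l$ of them, drawn uniformly without replacement, has its spectrum in $[1-\eta,1+\eta]$ with probability at least $1-2p\exp\{-l\eta^2/(3B)\}$.

Rescale the selection by $\sqrt{p/l}$. Let $W=S^q+\lambda^qI$, and let $z_j$ be the $j$th column of $W^{-1/2}S^{q/2}$. The matrices $p\,z_jz_j^\top+\lambda^qW^{-1}$ have mean $I$ and norms at most $1+\mathcal N_q$. Their sample average is $W^{-1/2}(B_q+\lambda^qI)W^{-1/2}$.

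Take $\eta=\zeta(\lambda-\mu)/(4\lambda)$. With probability at least $1-\xi$, Lemma A.1 applies with
$$u_i=1+\eta,\qquad v_i=1-\eta,\qquad a=2\lambda^q,\qquad b=\lambda^q+\mu^q.$$
Since $\eta<(a-b)/(a+b)$, we have $\phi_1^{(q)}<\pi/4$. Therefore
$$\sqrt2\sin\theta_1^{(q)}\le\sin2\phi_1^{(q)}\le\frac{2\lambda}{\lambda-\mu}\cdot\frac{2\eta}{\sqrt{1-\eta^2}}\le\sqrt2\,\zeta .$$
Finally, $A=S(S+\lambda I)^{-1}$ satisfies $A_{jj}^2\le(A^2)_{jj}$ and $A^2\preceq S^2(S^2+\lambda^2I)^{-1}$. Hence $\mathcal N_1^2\le p\,\mathcal N_2$. ∎
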